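\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ber}{Ber}

\title{H\"older Stability of Deconvolution for Box Probabilities\\ of Tensor-Train Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convolution--deconvolution density estimator damps each $j$-variable coefficient by $\alpha^j$, compresses the result to a tensor train, and undoes the damping. In dimension $d$ the last step has norm $\alpha^{-d}$. We prove that on tensor trains of rank $r$ and bounded $L_1$ norm it is nevertheless H\"older continuous, with exponent of order $1/(r\log(dr/\alpha))$, when the error is measured on boxes. No condition on singular values, mixing or decay of interactions is needed. The exponent is optimal up to a constant for $\alpha\le d^{-1/2}$ and $4\le r\le d^{1/4}/2$, and no such bound holds in total variation. We also show that, among densities of rank $r$, marginals of order $O(r\log(1/\varepsilon))$ determine all box probabilities to within $\varepsilon$, in every dimension. From samples with randomly flipped bits, recovering these probabilities takes $d^{\Theta(r\log(1/\varepsilon))}$ samples when $r\ge4$ and both $r$ and $\log(1/\varepsilon)$ are at most $d^{1/10}$. For a fixed alphabet, noise level, rank and accuracy, the recovery runs in polynomial time.
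\end{abstract}

\section{Introduction}
Given $N$ samples from a density $p^*$ in $d$ variables, the empirical coefficients of $p^*$ in a tensor product basis have total variance exponential in $d$. \citet{peng} remove this variance with a convolution $T_\alpha$, which multiplies each coefficient involving $j$ variables by $\alpha^j$, with $\alpha$ of order $d^{-1/2}$. They compress the convolved tensor to a tensor train (TT) and apply $T_\alpha^{-1}$.

The first two steps are easy to control. The third is a linear map of norm $\alpha^{-d}$. \citet[Remark 1]{peng} point out the possible instability and report that they do not see it in practice. Their error analysis covers a hard-thresholded variant for additive densities, and they leave the analysis of the deconvolved estimator open. The underlying question is how much an accurate estimate of $T_\alpha p^*$ says about $p^*$, if all we know is that $p^*$ has low rank.

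\subsection{Our Contributions}
Call $f$ a \emph{$k$-cluster test} if it is a finite product of $[0,1]$-valued functions, each depending on at most $k$ variables. The number and placement of the factors are arbitrary. For $k=1$ these tests include the indicator of every box $R_1\times\cdots\times R_d$, so they cover the joint distribution function and point probabilities. For larger $k$ they include the indicator that any given system of $k$-variable constraints holds, and every Boltzmann weight $e^{-V}$ in which $V$ is a sum of nonnegative $k$-body terms. Let $\|F\|_{(k)}$ be the supremum of $|\int Ff|$ over such tests.

Our main result (Theorem~\ref{thm:main}) is that every $F$ of TT rank at most $r$ satisfies
\begin{equation}\label{eq:main}
\|F\|_{(k)}\le 2\,\|F\|_1^{1-\theta}\,\|T_\alpha F\|_2^{\theta},
\qquad \theta=\theta(k,r)=\frac1{48\,kr\log(64d\sqrt r/\alpha)} .
\end{equation}
For fixed $k$ and $r$, inverse-polynomial accuracy after convolution therefore controls all these tests, although they involve all $d$ variables. Deconvolution of a low-rank estimate can fail on them only by producing a large $L_1$ norm, which is a property of the output alone. We add three further results.
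\begin{itemize}
\item If the marginals of $F$ of order $K$ vanish, then $\|F\|_{(k)}\le2^{-(K+1)/(kr)}\|F\|_1$ (Theorem~\ref{thm:exact}). The dimension does not appear.
\item For $r\ge4$ and $d$ large, the exponents in both inequalities are optimal up to constants, the first in the range $\alpha\le d^{-1/2}$. So is the exponent in the resulting bound $d^{O(r\log(1/\varepsilon))}$ on the number of noisy samples needed for boxes (Corollary~\ref{cor:stat} and Theorem~\ref{thm:lower}).
\item On a finite alphabet, with all parameters other than $d$ fixed, box probabilities of every rank-$r$ density can be recovered in polynomial time. For hidden Markov models the algorithm returns a model with the same number of states that is accurate on all $k$-cluster tests (Theorem~\ref{thm:alg}).
\end{itemize}

\subsection{Main idea}
Suppose the low-order marginals of $F$ vanish. Fix the variables one at a time from the left. After $t$ steps the remaining function lies in a space of dimension at most $r$. Grade that space by the lowest cluster order present in a function. At most $r$ orders occur at each $t$.

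Fixing a variable lowers the order by at most one, and integrating it out does not lower it. So if we integrate out the set $O_m$ of sites at which order $m-1$ occurs, the order never drops below $m$. The entire marginal of $F$ on the complement of $O_m$ must then vanish. We obtain many such sets, and each site belongs to at most $r$ of them.

Given a test $f$ and a set $U$ of orders, delete the factors of $f$ that meet $\bigcup_{m\in U}O_m$ and call the result $f_U$. Then $\int Ff_U=0$ unless $U$ is empty. On the other hand, for a suitable $\rho$ of order $1/(kr)$, the alternating sum $\sum_U(-\rho)^{|U|}f_U$ is exponentially small at every point. Hence $\int Ff$ is exponentially small.

For \eqref{eq:main}, we replace orders by the singular values of $T_\alpha$ on the same $r$-dimensional spaces. The marginals are then small instead of zero, and an average over a circle in the complex plane replaces the evaluation at $-\rho$.

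\subsection{Related work}
\textbf{Tensor trains and hidden Markov models.}
Sketching and spectral methods \citep{mossel,hsu,hur,fanizza} give guarantees in stronger norms under lower bounds on singular values. Without such bounds the models encode noisy parities \citep{mossel}. \citet{liu} remove the conditioning assumptions by using conditional queries. We use only independent samples and measure the error in a weaker norm.

\textbf{Approximate inclusion--exclusion.}
For arbitrary distributions, marginals of order $\sqrt d$ are needed to approximate a box probability \citep{linial,kahn}. If one of the two distributions being compared is a product, order $\log(1/\varepsilon)$ suffices \citep{even}. \citet{bivw} relate this problem to approximate degree, and \citet{simple} ask which restrictions on both distributions reduce the order. Theorem~\ref{thm:exact} settles this for boxes under a rank restriction. Unlike \citet{even}, we restrict both distributions.

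\textbf{Noisy population recovery.}
Estimating point probabilities of an arbitrary distribution from samples with flipped bits takes $\exp(\Theta(d^{1/3}))$ samples at constant accuracy \citep{dos,psw}. Efficient algorithms are known for small support \citep{wy,dst}. Our bounds allow exponentially large support, and do not improve on theirs for sparse distributions. Complex-analytic extrapolation is a familiar tool in this area \citep{moitra}.

\textbf{Techniques.}
Grading a low-rank state space by degree is related to rank concentration for algebraic branching programs \citep{fss} and to the decomposition of \citet{fk}. Our examples use interpolation at squares, as in \citet{spalek}. The dynamic program of Section~\ref{sec:dp} follows \citet{aai} and \citet{schuch}. See \citet{cotler} for proper learning of matrix product states.

\subsection{Organization}
Section~\ref{sec:approach} describes the estimator. Sections~\ref{sec:dp} and~\ref{sec:game} give the algorithms, and Section~\ref{sec:theory} states the results. The appendices contain the proofs.

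\subsection{Tensor notations}
Let $d\ge2$ and let $\mu=\mu_1\otimes\cdots\otimes\mu_d$ be a product probability measure. Densities, the norms $\|\cdot\|_1,\|\cdot\|_2$ and the pairing $\ip Ff$ are taken with respect to $\mu$. Let $\phi^j_1\equiv1,\phi^j_2,\dots,\phi^j_n$ be orthonormal in $L_2(\mu_j)$, and let $\V$ consist of the functions
\[
F(x)=\sum_{l\in[n]^d}A(l)\,\phi^1_{l_1}(x_1)\cdots\phi^d_{l_d}(x_d).
\]
On the alphabet $[n]$ with uniform $\mu_j$, every function belongs to $\V$. The \emph{rank} of $F$ is the largest rank of the unfolding matrices $A(l_{1:t},l_{t+1:d})$. The \emph{cluster order} of $l$ is $|l|=\#\{j:l_j\ne1\}$. For $0<\alpha\le1$, the function $T_\alpha F$ has coefficients $\alpha^{|l|}A(l)$. We call this array the \emph{convolved tensor} of $F$. Its Frobenius norm is $\|T_\alpha F\|_2$. Logarithms are natural unless a base is shown.

\section{Main approach}\label{sec:approach}
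We keep the three steps of \citet{peng}: form a convolved empirical tensor $\hat c$, approximate it by a tensor $\tilde c$ of rank $r$, and deconvolve. We also allow the samples to be noisy.

\subsection{Convolution step}
\begin{assumption}\label{ass}
The density $p^*\in\V$ has rank at most $r$. We observe $N$ independent copies of $Y$, obtained by passing the coordinates of $X\sim p^*$ through independent channels. There are known functions $\psi^j_l$ and a number $\Lambda\ge1$ such that
\[
\E[\psi^j_l(Y_j)\mid X_j]=\phi^j_l(X_j)\quad(2\le l\le n),\qquad \sum_{l\ge2}(\psi^j_l)^2\le\Lambda^2 .
\]
\end{assumption}
For clean samples and a bounded basis, take $\psi=\phi$. Any known invertible channel on a finite alphabet also qualifies. Flipping bits with probability $q<1/2$ gives $\Lambda=1/(1-2q)$.

Under Assumption~\ref{ass} we always take $\alpha=1/(\Lambda\sqrt d)$ and
\[
\hat c=\frac1N\sum_{i=1}^N\bigotimes_{j=1}^d\big(1,\alpha\psi^j_2(Y^{(i)}_j),\dots,\alpha\psi^j_n(Y^{(i)}_j)\big).
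\]
The mean of $\hat c$ is the convolved tensor $c^*$ of $p^*$. Each summand has squared norm at most $(1+\alpha^2\Lambda^2)^d\le e$. By Markov's inequality, with probability at least $1-\kappa$,
\begin{equation}\label{eq:var}
\|\hat c-c^*\|_F\le\sqrt{e/(\kappa N)} .
\end{equation}

\subsection{Compression and deconvolution steps}
Let $\bar c$ be the output of TT-SVD on $\hat c$ with target rank $r$. It can be computed in time polynomial in $d,N,n,r$ \citep[Algorithm 2]{peng}. Its error is at most $\sqrt{d-1}$ times that of the best rank-$r$ approximation \citep{oseledets}, so
\begin{equation}\label{eq:svd}
\|\bar c-\hat c\|_F\le\sqrt d\,\|c^*-\hat c\|_F .
\end{equation}
Deconvolution returns the function $\tilde p\in\V$ whose convolved tensor is $\tilde c$. The choice $\tilde c=\bar c$ gives the original estimator, for which our bound depends on $\|\tilde p\|_1$. If the compression is restricted to densities, that norm equals one.

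\subsection{Motivation: parity example}\label{sec:parity}
Let $\mu$ be uniform on $\{\pm1\}^d$ and let $\chi=x_1\cdots x_d$. The densities $1$ and $1+\chi$ have rank at most two and are at $L_1$ distance one, but their convolved tensors are at distance $\alpha^d$. So the left side of \eqref{eq:main} cannot be replaced by total variation.

The rank-one function $F=\delta\alpha^{-d}\chi$ has $\|T_\alpha F\|_2=\delta$ and gives mass $\delta(2\alpha)^{-d}$ to a single point. So the factor $\|F\|_1$ is needed as well.

\section{Constrained tensor compression (TT-DP)}\label{sec:dp}
In this section and the next, the alphabet is $[n]$ and $\mu$ is uniform. A \emph{core} is a linear map $g\mapsto G(g)\in\R^{r\times r}$ on functions $g:[n]\to\R$. It is \emph{stochastic} if $G(g)$ is entrywise nonnegative for $g\ge0$ and $G(1)$ has row sums one. It is \emph{contractive} if $G(g)$ has spectral norm at most $\|g\|_\infty$. Cores of either type define a function of rank at most $r$ by
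\begin{equation}\label{eq:cores}
\ip F{g_1\otimes\cdots\otimes g_d}=e_1^TG_1(g_1)\cdots G_d(g_d)\,v,
\end{equation}
where $v$ is the all-ones vector for stochastic cores and $v=e_1$ for contractive ones. Stochastic cores describe the time-inhomogeneous \emph{hidden Markov models with $r$ states}. Every density of rank $r$ has contractive cores (Lemma~\ref{lem:gauge}).

Write the $t$-th unfolding of the convolved tensor of $F$ as $L_tR_t$, where $L_t$ collects the first $t$ cores. Similarly write that of $\bar c$ as $\bar L_t\bar R_t$, where $\bar L_t$ has orthonormal columns. The distance between the two tensors depends on the first $t$ cores only through
\[
X_t=L_t^TL_t,\qquad Y_t=L_t^T\bar L_t .
\]
These matrices have size at most $r\times r$ and can be updated one core at a time.

\begin{algorithm}[H]
\caption{TT-DP}\label{alg:dp}
\begin{algorithmic}[1]
\Statex \textbf{INPUT:} The train $\bar c$ and a type of core.
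\State Set $\xi=(12dr^2e^nN)^{-1}$ and form a $\xi$-net of the cores of that type (Lemma~\ref{lem:dp}).
\State Store the empty sequence of cores.
\For{$t=1,\dots,d$}
\State Extend each stored sequence by each core of the net, and compute $(X_t,Y_t)$.
\State Keep one sequence for each occupied cell of the grid of mesh $\xi$ in $(X_t,Y_t)$.
\EndFor
\Statex \textbf{OUTPUT:} The stored function $\tilde p$ whose convolved tensor $\tilde c$ is closest to $\bar c$.
\end{algorithmic}
\end{algorithm}

\section{Box probabilities from contractive cores}\label{sec:game}
A fit with contractive cores may have a large $L_1$ norm, so we do not evaluate it on a box directly. Certain of its marginals are accurate, and the box probability can be extrapolated from them. We do not know which marginals these are. We therefore let two opposing players propose them. Either player can force an accurate answer by proposing the right ones, so the value of the game is accurate.

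\begin{algorithm}[H]
\caption{Box evaluation}\label{alg:game}
\begin{algorithmic}[1]
\Statex \textbf{INPUT:} Contractive cores $G_j$, a test $f=\bigotimes_jg_j$ with $0\le g_j\le1$, and an accuracy $\varepsilon$.
\State Set $K=\lceil4r\log_2(4/\varepsilon)\rceil$, $\rho=1-2^{-1/(4r)}$ and $\zeta=\varepsilon^2/(16d\sqrt r)$.
\State The state consists of row vectors $y_U\in\R^r$, for $\emptyset\ne U\subseteq[K]$, initially equal to $e_1^T$.
\State In round $j=1,\dots,d$, Max and then Min each choose at most $2r$ elements of $[K]$. Multiply $y_U$ by $G_j(1)$ if $U$ contains an element chosen in this round, and by $G_j(g_j)$ otherwise. Round all entries toward zero to multiples of $\zeta$.
\State The payoff to Max is $-\sum_{U\ne\emptyset}(-\rho)^{|U|}y_Ue_1$.
\Statex \textbf{OUTPUT:} The value of this zero-sum game, computed by backward induction.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:theory}
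The first two results are deterministic. Their constants do not depend on $n$, $\mu$ or the basis.

\begin{theorem}\label{thm:main}
Let $F\in\V$ have rank at most $r$, let $k\ge1$ and let $0<\alpha\le1$. Then
\[
\|F\|_{(k)}\le2\,\|F\|_1^{1-\theta}\,\|T_\alpha F\|_2^\theta,
\]
where $\theta=\theta(k,r)$ is given in \eqref{eq:main}.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $F\in\V$ have rank at most $r$, and suppose that all its marginals on at most $K$ variables vanish. Then
\[
\|F\|_{(k)}\le2^{-(K+1)/(kr)}\|F\|_1 .
\]
In particular, if two densities of rank at most $r$ have the same marginals of order $K\ge2kr\log_2(2/\varepsilon)$, they differ by at most $\varepsilon$ on every $k$-cluster test.
\end{theorem}
For $k=r=1$, the parity $x_1\cdots x_{K+1}$ attains equality. Theorem~\ref{thm:main} has the following statistical consequence. Throughout, $C$ denotes a sufficiently large absolute constant and $0<\varepsilon\le1/2$.

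\begin{corollary}\label{cor:stat}
Under Assumption~\ref{ass}, the following holds with probability at least $1-\kappa$. Every $\tilde p\in\V$ of rank at most $r$ whose convolved tensor obeys $\|\tilde c-\hat c\|_F\le\sqrt d\|c^*-\hat c\|_F$ satisfies
\[
\|\tilde p-p^*\|_{(k)}\le2(1+\|\tilde p\|_1)\Big(\frac{16d}{\kappa N}\Big)^{\theta(k,2r)/2}.
\]
This applies to the TT-SVD estimator. It also applies to a density of rank at most $r$ that minimizes $\|\tilde c-\hat c\|_F$, whose error is at most $\varepsilon$ once
\begin{equation}\label{eq:N}
N\ge\kappa^{-1}(\Lambda dr)^{Ckr\log(1/\varepsilon)} .
\end{equation}
\end{corollary}

\begin{theorem}\label{thm:lower}
Let $\mu$ be uniform on $\{0,1\}^d$, let $r\ge4$, and put $h=\lfloor r/2\rfloor-1\ge r/5$.
\begin{enumerate}
\item[(a)] For positive integers $k,T$ with $3r^2kT\le d$, there is an $F$ of rank at most $r$ with $\|F\|_1\le1$ and $\|F\|_{(k)}\ge5^{-T}$, all of whose marginals of order less than $khT$ vanish. If moreover $3r^2kT\le\sqrt d$ and $\alpha\le d^{-1/2}$, then $\|T_\alpha F\|_2\le2\alpha^{khT/2}$.
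\item[(b)] Suppose each observed bit is flipped with probability $q\in(0,1/2)$. Let $\varepsilon\le1/5$, let $r$ and $\log(1/\varepsilon)$ be at most $d^{1/10}$, and let $d\ge d_0(q)$. Any estimator of $\mathbb P(X=0)$ that has error at most $\varepsilon$ with probability $2/3$, for all hidden Markov models with $r$ states, needs
\[
N\ge\tfrac13\,d^{\,r\log_5(1/\varepsilon)/60}.
\]
\end{enumerate}
\end{theorem}

Part (a) shows that the exponent in Theorem~\ref{thm:exact} is optimal up to a constant. Under its additional conditions, it also shows that an inequality of the form \eqref{eq:main}, even with prefactor $e^T$, must have exponent $O(1/(kr\log(1/\alpha)))$. In that range this is the order of $\theta(k,r)$.

Part (b) matches \eqref{eq:N} for boxes. It concerns noisy samples only: with clean samples, empirical frequencies estimate box probabilities much faster.

\begin{theorem}\label{thm:alg}
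Suppose Assumption~\ref{ass} holds on the alphabet $[n]$ with $\mu$ uniform. Count real arithmetic operations, with an SVD at polynomial cost. Algorithm~\ref{alg:dp} runs in time $(drN)^{O_n(r^2)}$, and each of the following holds with probability at least $1-\kappa$.
\begin{enumerate}
\item[(a)] Suppose $p^*$ is a hidden Markov model with $r$ states and \eqref{eq:N} holds. With stochastic cores, the algorithm returns a hidden Markov model $\tilde p$ with $r$ states and $\|\tilde p-p^*\|_{(k)}\le\varepsilon$.
\item[(b)] Suppose $N\ge\kappa^{-1}(\Lambda dr/\varepsilon)^{Cr\log(1/\varepsilon)}$, and fit contractive cores. Then for every $1$-cluster test $f$, Algorithm~\ref{alg:game} returns $\ip{p^*}f$ to within $\varepsilon$, in time $d^{O_{n,r,\varepsilon}(1)}$.
\end{enumerate}
\end{theorem}
The proofs are in Appendix~\ref{app:proofs}.

\section{Conclusion}
Low rank and bounded $L_1$ norm make deconvolution H\"older stable on cluster tests, without any conditioning assumption. We have not shown that unconstrained TT-SVD keeps the $L_1$ norm bounded, so our guarantee for that estimator depends on its output. The running times in Theorem~\ref{thm:alg} have large exponents, and we make no claim that these algorithms are practical. It remains open whether a bound like Theorem~\ref{thm:exact} holds when only one of the two densities has low rank.

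\begin{thebibliography}{99}\small
\bibitem[Aharonov et al.(2010)]{aai} D. Aharonov, I. Arad and S. Irani. Efficient algorithm for approximating one-dimensional ground states. \emph{Phys. Rev. A} 82, 2010.
\bibitem[Bogdanov et al.(2016)]{bivw} A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
\bibitem[Bogdanov et al.(2022)]{simple} A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan and A. Srinivasan. Bounded indistinguishability for simple sources. \emph{ITCS}, 2022.
\bibitem[Cedillo Vayson de Pradenne and Cotler(2026)]{cotler} C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.
\bibitem[De et al.(2016)]{dst} A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. \emph{FOCS}, 2016.
\bibitem[De et al.(2020)]{dos} A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. \emph{Theory of Computing} 16, 2020.
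\bibitem[Even et al.(1992)]{even} G. Even, O. Goldreich, M. Luby, N. Nisan and B. Veli\v{c}kovi\'c. Approximations of general independent distributions. \emph{STOC}, 1992.
\bibitem[Fanizza et al.(2023)]{fanizza} M. Fanizza, N. Galke, J. Lumbreras, C. Rouz\'e and A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.
\bibitem[Forbes and Kelley(2018)]{fk} M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. \emph{FOCS}, 2018.
\bibitem[Forbes et al.(2014)]{fss} M. Forbes, R. Saptharishi and A. Shpilka. Hitting sets for multilinear read-once algebraic branching programs, in any order. \emph{STOC}, 2014.
\bibitem[Hsu et al.(2012)]{hsu} D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.} 78, 2012.
\bibitem[Hur et al.(2022)]{hur} Y. Hur, J. Hoskins, M. Lindsey, E. M. Stoudenmire and Y. Khoo. Generative modeling via tensor train sketching. arXiv:2202.11788.
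\bibitem[Kahn et al.(1996)]{kahn} J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica} 16, 1996.
\bibitem[Linial and Nisan(1990)]{linial} N. Linial and N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica} 10, 1990.
\bibitem[Liu and Moitra(2024)]{liu} A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536.
\bibitem[Moitra and Saks(2013)]{moitra} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem[Mossel and Roch(2005)]{mossel} E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{STOC}, 2005.
\bibitem[Oseledets(2011)]{oseledets} I. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem[Peng et al.(2024)]{peng} Y. Peng, S. Yang, Y. Khoo and D. Wang. Tensor density estimator by convolution-deconvolution. arXiv:2412.18964.
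\bibitem[Polyanskiy et al.(2017)]{psw} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem[Schuch and Cirac(2010)]{schuch} N. Schuch and J. I. Cirac. Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently. \emph{Phys. Rev. A} 82, 2010.
\bibitem[\v{S}palek(2008)]{spalek} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516.
\bibitem[Wigderson and Yehudayoff(2012)]{wy} A. Wigderson and A. Yehudayoff. Population recovery and partial identification. \emph{FOCS}, 2012.
\end{thebibliography}

\appendix
\section{Definitions and notations for the proofs}
For $O\subseteq[d]$, let $\E_O$ integrate out the variables in $O$. Write $|u|=\|T_\alpha u\|_2$ for a function $u\in\V$, and let
\[
\|u\|_\otimes=\sup\{|\ip u{g_1\otimes\cdots\otimes g_d}|:\ -1\le g_j\le1\}.
\]

For a nonzero $F$ of rank at most $r$, let $W_t$ be the row space of its $t$-th unfolding, viewed as a space of functions of $x_{t+1},\dots,x_d$. Then $\dim W_t\le r$, the space $W_0$ is spanned by $F$, and $W_d$ consists of the constants. Each $u\in W_{t-1}$ has the form $u=\sum_l\phi^t_l(x_t)u_l$ with $u_l\in W_t$, and $|u|^2=|u_1|^2+\alpha^2\sum_{l\ge2}|u_l|^2$. By orthonormality and Cauchy--Schwarz,
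\begin{equation}\label{eq:step}
|\E_{\{t\}}u|\le|u|,\qquad
\int|u(x_t,\cdot)|\,d\mu_t(x_t)\le\Big(\sum_l|u_l|^2\Big)^{1/2}\le\frac{|u|}\alpha .
\end{equation}

Sets $O_1,\dots,O_K\subseteq[d]$ have \emph{overlap $r$} if each site lies in at most $r$ of them. For $U\subseteq[K]$ put $O_U=\bigcup_{m\in U}O_m$. Let $f=\prod_cg_c$ be a $k$-cluster test, where $g_c$ depends on the variables in $S_c$ and $|S_c|\le k$. Define
\[
J_c=\{m:O_m\cap S_c\ne\emptyset\},\qquad f_U=\prod_{c:\,J_c\cap U=\emptyset}g_c .
\]
Then $|J_c|\le kr$ and $f_\emptyset=f$. Since $f_U$ does not depend on the variables in $O_U$,
\begin{equation}\label{eq:fU}
|\ip F{f_U}|\le\|\E_{O_U}F\|_1 .
\end{equation}

\section{Proof of the main theorems}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Normalize $\|F\|_1=1$, and put $\delta=\|T_\alpha F\|_2$, $\Gamma=64d\sqrt r/\alpha$ and $s=kr$. If $\delta>1/\Gamma$, then $2\delta^\theta\ge2e^{-1/48}>1$ and there is nothing to prove. Otherwise let $K=\lfloor\log(1/\delta)/\log\Gamma\rfloor\ge1$.

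\textbf{Step 1.} Since $\Gamma^K\delta\le1$, Lemma~\ref{lem:barrier} gives sets $O_1,\dots,O_K$ of overlap $r$ with $\|\E_{O_U}F\|_1\le16^{-|U|}$ for all $U$. Fix a $k$-cluster test $f$ and consider the polynomial
\[
H(z)=\sum_{U\subseteq[K]}z^{|U|}\ip F{f_U},\qquad H(0)=\ip Ff .
\]
Let $\rho=1-2^{-1/s}$, so that $1/(2s)\le\rho\le1/2$. On the circle $|z|=\rho$ we have two bounds:
\[
|H(z)|\le(1+\rho/16)^K,\qquad |H(z)|\le|1+z|^K .
\]
The first follows from \eqref{eq:fU}. The second follows by applying Lemma~\ref{lem:extrap} at each $x$ and using $\|F\|_1=1$.

\textbf{Step 2.} On the third of the circle where $\operatorname{Re}z\le-\rho/2$, we have $|1+z|^2\le1-\rho+\rho^2\le1-\rho/2$. There the second bound gives $\log|H|\le-K\rho/4$. On the rest, the first gives $\log|H|\le K\rho/16$. Since $\log|H|$ is subharmonic,
\[
\log|H(0)|\le-\frac{K\rho}{12}+\frac{K\rho}{24}\le-\frac K{48s}\le\frac1{48}+\theta\log\delta .\qedhere
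\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Let $W_t^m\subseteq W_t$ consist of the functions whose coefficients of cluster order less than $m$ vanish. The hypothesis says that $F\in W_0^{K+1}$. For $1\le m\le K+1$ define
\[
O_m=\{t\in[d]:W_t^{m-1}\ne W_t^m\}.
\]
The spaces $W_t^m$ decrease with $m$ and have dimension at most $r$, so these sets have overlap $r$.

If $u\in W_{t-1}^m$, then $u_1\in W_t^m$ and $u_l\in W_t^{m-1}$ for all $l$. Thus integrating out $x_t$ always gives an element of $W_t^m$, and so does fixing $x_t$ when $t\notin O_m$. Starting from $F$, integrate out the variables in $O_m$ and fix the others, from left to right. The result lies in $W_d^m=\{0\}$. Hence $\E_{O_m}F=0$.

By \eqref{eq:fU}, $\ip F{f_U}=0$ for $U\ne\emptyset$. With $\rho=1-2^{-1/(kr)}$, Lemma~\ref{lem:extrap} gives
\[
|\ip Ff|=\Big|\Big\langle F,\sum_{U\subseteq[K+1]}(-\rho)^{|U|}f_U\Big\rangle\Big|\le(1-\rho)^{K+1}\|F\|_1 .
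\]
For the last assertion, the difference of the two densities has rank at most $2r$ and $L_1$ norm at most $2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stat}}
\begin{proof}
On the event \eqref{eq:var}, we have $\|\tilde c-c^*\|_F\le(1+\sqrt d)\sqrt{e/(\kappa N)}\le4\sqrt{d/(\kappa N)}$. Apply Theorem~\ref{thm:main} to $\tilde p-p^*$, which has rank at most $2r$ and $L_1$ norm at most $1+\|\tilde p\|_1$. TT-SVD satisfies the hypothesis by \eqref{eq:svd}. The minimizing density satisfies it because $p^*$ is a competitor. For a density, the error is at most $\varepsilon$ when
\[
\kappa N\ge16d\,(4/\varepsilon)^{2/\theta(k,2r)}=16d\,\big(64\Lambda d^{3/2}\sqrt{2r}\big)^{192kr\log(4/\varepsilon)},
\]
and this follows from \eqref{eq:N}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We identify signed measures with their densities.

\textbf{Step 1: one block.} Take $\lambda_i,\gamma_i$ from Lemma~\ref{lem:nodes}. For $b\ge12h^2$, define a signed measure on $\{0,1\}^b$ by
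\[
\sigma=\sum_{i=0}^h\gamma_i\Ber(\lambda_i/b)^{\otimes b}.
\]
It has $L_1$ norm at most one. A marginal of $\Ber(\lambda/b)^{\otimes b}$ on $j$ variables is a polynomial of degree at most $j$ in $\lambda$. So the marginals of $\sigma$ of order less than $h$ vanish. Since $\lambda_0=0$ and the other nodes are at least $3$,
\[
\sigma(\{0\})\ge\gamma_0(1-3e^{-3})>1/5 .
\]

\textbf{Step 2: part (a).} Take $b=12h^2$ and start from $\sigma^{\otimes T}$. Replace each bit by $k$ consecutive bits, uniform subject to their parity being the original bit. This uses $d'=12h^2kT\le3r^2kT$ sites. Make the other sites uniform, and call the result $F$.

Each block is a sum of $h+1$ terms of rank at most two, so $F$ has rank at most $r$. Clearly $\|F\|_1\le1$. The indicator that all the parities vanish is a $k$-cluster test, and $F$ gives it mass at least $5^{-T}$.

A nonzero Walsh coefficient of $F$ involves only complete groups of $k$ bits, and at least $h$ groups in each block. Its order is therefore at least $D=khT$. All coefficients are at most one in absolute value. Under the additional conditions $d'\alpha\le1$, so
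\[
\|T_\alpha F\|_2^2\le\sum_{j\ge D}\frac{(d'\alpha^2)^j}{j!}\le2\alpha^D .
\]

\textbf{Step 3: part (b).} Let $T=\lfloor\log_5(1/\varepsilon)\rfloor\ge1$ and $b=\lfloor d/T\rfloor$, and set any leftover bits to zero. In each of the $T$ blocks, choose an index $i$ with probability $|\gamma_i|$ and sample from $\Ber(\lambda_i/b)^{\otimes b}$. Let $P_\pm$ be the law conditioned on the product of the signs of the chosen $\gamma_i$ being $\pm1$.

Both signs have probability $1/2$ in each block, because $\sum_i\gamma_i=0$. So the conditioning can be imposed when the last index is chosen. Storing the current index and the running sign makes $P_\pm$ hidden Markov models with $2(h+1)\le r$ states. Also $P_+-P_-=2\sigma^{\otimes T}$, so their masses at $0$ differ by more than $2\varepsilon$.

Put $\beta=(1-2q)/\sqrt{q(1-q)}$. After the flips, $\Ber(\lambda/b)^{\otimes b}$ has density $\prod_j(1+\beta\lambda\omega_j/b)$ relative to $\Ber(q)^{\otimes b}$, where the $\omega_j$ are the standardized coordinates. By orthogonality, the density of the noisy version of $\sigma$ has squared $L_2$ norm
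\[
\sum_{j\ge h}\binom bj\Big(\frac\beta b\Big)^{2j}\Big(\sum_i\gamma_i\lambda_i^j\Big)^2\le\sum_{j\ge h}\frac{y^j}{j!},
\qquad y=\frac{144\beta^2h^4}b\le288\beta^2d^{-1/2}.
\]
For $d\ge d_0(q)$ this is at most $d^{-h/3}$. The noisy versions of $P_+$ and $P_-$ are thus at total variation distance at most $d^{-hT/6}$. An estimator as in the statement distinguishes them with probability $2/3$, which forces $Nd^{-hT/6}\ge1/3$. Finally, $hT\ge r\log_5(1/\varepsilon)/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
In both parts $p^*$ has cores of the chosen type, by hypothesis or by Lemma~\ref{lem:gauge}. Lemma~\ref{lem:dp} gives the running time. Together with \eqref{eq:var} and \eqref{eq:svd}, it also gives
\begin{equation}\label{eq:fit}
\|\tilde c-c^*\|_F\le2\|\bar c-c^*\|_F+N^{-1/2}\le8\sqrt{d/(\kappa N)} .
\end{equation}
Part (a) now follows from Theorem~\ref{thm:main}, as in Corollary~\ref{cor:stat}.

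For (b), let $F=\tilde p-p^*$. It has rank at most $2r$, and $\|F\|_\otimes\le2$. Take $K$ and $\rho$ as in Algorithm~\ref{alg:game}, so that
\[
(1-\rho)^K\le\varepsilon/4,\qquad(1+\rho)^K\le(1-\rho)^{-K}\le8/\varepsilon .
\]
Put $\eta=\varepsilon^2/64$ and $\Gamma=4d\sqrt{2r}/(\alpha\eta)$. By \eqref{eq:fit} and the assumption on $N$, we have $\Gamma^K\|T_\alpha F\|_2\le1$. Lemma~\ref{lem:barrier} for the norm $\|\cdot\|_\otimes$ gives sets $O_m$ of overlap $2r$ with $\|\E_{O_U}F\|_\otimes\le2\eta$ for $U\ne\emptyset$.

Suppose one player chooses $\{m:j\in O_m\}$ in each round $j$, and the other plays arbitrarily. Let $J_j$ be the union of their choices in round $j$, so $|J_j|\le4r$. Put $f_U=\prod_{j:J_j\cap U=\emptyset}g_j$. Without rounding, the payoff is
\[
-\sum_{U\ne\emptyset}(-\rho)^{|U|}\ip{\tilde p}{f_U}.
\]
The function $f_U$ does not depend on the variables in $O_U$. Replacing $\tilde p$ by $p^*$ therefore changes this sum by at most $2\eta(1+\rho)^K\le\varepsilon/4$. By Lemma~\ref{lem:extrap} and $\|p^*\|_1=1$, the new sum is within $\varepsilon/4$ of $\ip{p^*}f$. Since the cores are contractive, rounding changes the payoff by at most $d\sqrt r\zeta(1+\rho)^K\le\varepsilon/2$.

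Each player can thus force a payoff within $\varepsilon$ of $\ip{p^*}f$, so the value of the game is within $\varepsilon$ of it. All the vectors $y_U$ stay in the unit ball. Hence each round has at most $(3/\zeta)^{r2^K}$ states and $4^K$ pairs of moves, which gives the running time.
\end{proof}

\section{Useful results for the proof of the main theorems}
\subsection{Large marginals with small norm}
\begin{lemma}\label{lem:barrier}
Let $F\in\V$ have rank at most $r$. Let $K\ge1$, $0<\eta\le1$ and $\Gamma=4d\sqrt r/(\alpha\eta)$. There are sets $O_1,\dots,O_K$ of overlap $r$ such that, for every $U\subseteq[K]$,
\[
\|\E_{O_U}F\|_1\le\eta^{|U|}\max\big(\|F\|_1,\ \Gamma^K\|T_\alpha F\|_2\big).
\]
The same statement holds with $\|\cdot\|_\otimes$ in place of $\|\cdot\|_1$ on both sides.
\end{lemma}
\begin{proof}
We may assume $F\ne0$.

\textbf{Step 1: the sets.} For $0\le m\le K$ put
\[
\tau_m=\Gamma^{m-K}\le1,\qquad \nu_m(u)=\max(\|u\|_1,|u|/\tau_m).
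\]
By John's theorem, $W_t$ carries a Euclidean norm with $\|u\|_1\le\|u\|_E\le\sqrt r\|u\|_1$. Choose a basis $(b_i)$ of $W_t$ that is orthonormal for $\|\cdot\|_E$ and orthogonal for $|\cdot|$. Put $t$ in $O_m$ if some $|b_i|$ lies in $(\tau_{m-1},\tau_m]$. These intervals are disjoint, so the sets have overlap $r$.

For $t\notin O_m$, let $\Pi_t$ be the coordinate projection onto the $b_i$ with $|b_i|\le\tau_{m-1}$. The remaining basis vectors have $|b_i|>\tau_m$. Hence, for $u\in W_t$,
\begin{equation}\label{eq:split}
|\Pi_tu|\le\sqrt r\,\tau_{m-1}\|u\|_1,\qquad \nu_m(u-\Pi_tu)\le|u|/\tau_m .
\end{equation}

\textbf{Step 2: reduction to one level.} Fix $U$ and write $O=O_U$. Let $C_m$ be the least constant such that
\[
\|\E_Ou\|_1\le C_m\nu_m(u)\qquad\text{for all }0\le t\le d\text{ and all }u\in W_t .
\]
Then $C_K\le1$. Also $C_{m-1}\le C_m$, because $\nu_m\le\nu_{m-1}$. It suffices to prove $C_{m-1}\le\eta C_m$ for $m\in U$. This gives $C_0\le\eta^{|U|}$, and the lemma follows by taking $u=F$.

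\textbf{Step 3: a sweep.} Fix $m\in U$ and $u\in W_{t_0}$ with $\nu_{m-1}(u)\le1$. We construct functions $u^t$, for $t_0\le t\le d$, whose sections $u^t(x_{1:t},\cdot)$ lie in $W_t$. Start with $u^{t_0}=u$. For $t>t_0$:
\begin{itemize}
\item if $t\in O_m$, let $u^t=\E_{\{t\}}u^{t-1}$ and $v^t=0$;
\item if $t\notin O_m$, let $u^t(x_{1:t},\cdot)=\Pi_tu^{t-1}(x_{1:t},\cdot)$ and $v^t=u^{t-1}-u^t$.
\end{itemize}
Since $O_m\subseteq O$,
\begin{equation}\label{eq:tele}
\E_Ou=\E_Ou^d+\sum_{t>t_0}\E_Ov^t .
\end{equation}
Below, $\E$ denotes the average over $x_{1:t}$. Put $B=2\sqrt r\,\tau_{m-1}$, so that $B/(\alpha\tau_m)=\eta/(2d)$. We claim that
\begin{equation}\label{eq:ind}
\|u^t\|_1\le1+\frac{(t-t_0)\eta}{2d}\le2,\qquad
\E|u^t(x_{1:t},\cdot)|\le B,\qquad
\E\,\nu_m(v^t(x_{1:t},\cdot))\le\frac\eta{2d},
\end{equation}
where the last bound is for $t>t_0$. The first two hold at $t=t_0$. A step with $t\in O_m$ preserves them, by the first part of \eqref{eq:step}. For $t\notin O_m$, \eqref{eq:split} and the second part of \eqref{eq:step} give
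\[
\E|u^t(x_{1:t},\cdot)|\le\sqrt r\,\tau_{m-1}\|u^{t-1}\|_1\le B,\qquad
\E\,\nu_m(v^t(x_{1:t},\cdot))\le\frac{\E|u^{t-1}(x_{1:t},\cdot)|}{\tau_m}\le\frac B{\alpha\tau_m}.
\]
In particular $\|v^t\|_1\le\eta/(2d)$, which gives the bound on $\|u^t\|_1$. This proves \eqref{eq:ind}.

Apply the definition of $C_m$ to each section of $v^t$. Integrating out variables among the first $t$ can only reduce the $L_1$ norm, so $\|\E_Ov^t\|_1\le C_m\eta/(2d)$. The sections of $u^d$ are constants, and on constants $\nu_m=|\cdot|/\tau_m$. Hence $\|\E_Ou^d\|_1\le C_mB/\tau_m\le C_m\eta/(2d)$. There are at most $d+1\le2d$ terms in \eqref{eq:tele}, so $\|\E_Ou\|_1\le\eta C_m$.

\textbf{Step 4: the norm $\|\cdot\|_\otimes$.} Use this norm in place of $\|\cdot\|_1$ in Steps 1 and 2. To bound $\|\E_Ou\|_\otimes$, fix functions $g_j$ with values in $[-1,1]$ and with $g_j=1$ for $j\in O$. Now define elements $u^t\in W_t$ as follows. Form $\int g_tu^{t-1}d\mu_t$, apply $\Pi_t$ if $t\notin O_m$, and let $v^t\in W_t$ be the part removed.

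Integration against $g_t$ does not increase $\|\cdot\|_\otimes$. By \eqref{eq:step}, it multiplies $|\cdot|$ by at most $1/\alpha$, and by at most one if $t\in O_m$. So \eqref{eq:ind} holds by the same induction, with no averages. Moreover
\[
\Big\langle u,\bigotimes_{j>t_0}g_j\Big\rangle=u^d+\sum_{t>t_0}\Big\langle v^t,\bigotimes_{j>t}g_j\Big\rangle ,
\]
and each term on the right is at most $C_m\eta/(2d)$ in absolute value. Thus again $C_{m-1}\le\eta C_m$.
\end{proof}

\subsection{Extrapolation from large marginals}
\begin{lemma}\label{lem:extrap}
Let $(J_c)$ be a finite family of subsets of $[K]$, each of size at most $s$, and let $g_c\in[0,1]$. For every complex $z$ with $|z|\le1-2^{-1/s}$,
\[
\Big|\sum_{U\subseteq[K]}z^{|U|}\prod_{c:\,J_c\cap U=\emptyset}g_c\Big|\le|1+z|^K .
\]
\end{lemma}
\begin{proof}
The sum is affine in each $g_c$, so we may assume $g_c\in\{0,1\}$. It then equals $Z=\sum z^{|U|}$, taken over the sets $U$ that meet every member of $\mathcal J=\{J_c:g_c=0\}$.

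We use induction on $K$. If $\mathcal J$ is empty, then $Z=(1+z)^K$. If it contains the empty set, then $Z=0$. Otherwise pick $\{j_1,\dots,j_a\}\in\mathcal J$, where $1\le a\le s$, and split the sum according to the first $i$ with $j_i\in U$. The $i$-th part is $z$ times a sum of the same type on $K-i$ points, for the family
\[
\{J\setminus\{j_1,\dots,j_{i-1}\}:\ J\in\mathcal J,\ j_i\notin J\}.
\]
With $\rho=1-2^{-1/s}$, the induction hypothesis gives
\[
\frac{|Z|}{|1+z|^K}\le\sum_{i=1}^a\frac{|z|}{|1+z|^i}\le\sum_{i=1}^s\frac\rho{(1-\rho)^i}=(1-\rho)^{-s}-1=1 .\qedhere
\]
\end{proof}

\subsection{Interpolation weights}
\begin{lemma}\label{lem:nodes}
For $h\ge1$ there are nodes $\lambda_0=0$ and $\lambda_1,\dots,\lambda_h\in[3,12h^2]$, and real weights $\gamma_0,\dots,\gamma_h$, such that
\[
\sum_i|\gamma_i|=1,\qquad\gamma_0\ge\frac14,\qquad\sum_i\gamma_i\lambda_i^j=0\quad(0\le j<h).
\]
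\end{lemma}
\begin{proof}
Take $\lambda_i=12i^2$ for $1\le i<h$, and $\lambda_h=3$. Let $\ell_1,\dots,\ell_h$ be the Lagrange weights that evaluate a polynomial of degree less than $h$ at $0$ from these nodes. For $i<h$,
\[
|\ell_i|=\frac1{4i^2-1}\prod_{\substack{1\le j<h\\ j\ne i}}\frac{j^2}{|j^2-i^2|}
=\frac1{4i^2-1}\cdot\frac{2\,((h-1)!)^2}{(h-1-i)!\,(h-1+i)!}\le\frac2{4i^2-1}.
\]
These bounds sum to at most one. Since $\sum_i\ell_i=1$, we get $|\ell_h|\le2$. Now normalize $(1,-\ell_1,\dots,-\ell_h)$ by its $\ell_1$ norm, which is at most $4$.
\end{proof}

\subsection{Cores and compression}
\begin{lemma}\label{lem:gauge}
Every density of rank at most $r$ on $[n]^d$ has the form \eqref{eq:cores} with contractive cores.
\end{lemma}
\begin{proof}
Let $X$ have this density. Let $H_t$ be the space of random variables $\E[a(X_{t+1:d})\mid X_{1:t}]$, with the mean-square norm. It is the column space of the $t$-th unfolding of the probability table, divided by the marginal of $X_{1:t}$ on its support. So $\dim H_t\le r$.

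The map $G_t(g):y\mapsto\E[g(X_t)y\mid X_{1:t-1}]$ sends $H_t$ to $H_{t-1}$ and has norm at most $\|g\|_\infty$. Write these maps in orthonormal bases whose first vector is the constant $1$, and pad with zeros. The tower property gives \eqref{eq:cores}.
\end{proof}

\begin{lemma}\label{lem:dp}
Algorithm~\ref{alg:dp} runs in time $(drN)^{O_n(r^2)}$. If $p^*$ has cores of the chosen type, then $\|\tilde c-\bar c\|_F\le\|c^*-\bar c\|_F+N^{-1/2}$.
\end{lemma}
\begin{proof}
Use the operator norm on $\ell_\infty^r$ for stochastic cores and on $\ell_2^r$ for contractive ones. In both cases $\|G(g)\|\le\|g\|_\infty$. By a $\xi$-net we mean a set of cores of the given type that approximates each such core to within $\xi\|g\|_\infty$, for all $g$. One of size $(nr/\xi)^{O(nr^2)}$ is obtained from a grid. In the stochastic case, round the probability vectors within the simplex. In the contractive case, shrink by $1-\xi/2$ and round the entries to multiples of $\xi/(2nr)$. Contractivity can be checked on the $2^n$ sign functions.

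Assumption~\ref{ass} gives $\|\phi^j_l\|_\infty\le\Lambda$. So the columns of $L_t$ and the rows of $R_t$ have squared norm at most $(1+n\alpha^2\Lambda^2)^d\le e^n$. The entries of $X_t$ and $Y_t$ are then at most $e^n$ in absolute value, and at most $(3e^n/\xi)^{2r^2}$ cells are occupied. This gives the running time.

By the same estimate, replacing the cores of $p^*$ one at a time by cores of the net moves its convolved tensor by at most $d\xi e^{n/2}$. For any sequence of cores with convolved tensor $c$,
\[
\|c-\bar c\|_F^2=\|\bar c\|_F^2+\tr(X_tR_tR_t^T)-2\tr(Y_t\bar R_tR_t^T).
\]
TT-SVD applies orthogonal projections, so $\|\bar R_t\|_F=\|\bar c\|_F\le\|\hat c\|_F\le\sqrt e$. Exchanging the first $t$ cores for the stored sequence in the same cell therefore changes the squared distance by at most $3r^2e^n\xi$. Make this exchange for $t=1,\dots,d$ in turn. We arrive at a stored sequence whose distance from $\bar c$ is at most
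\[
\|c^*-\bar c\|_F+d\xi e^{n/2}+\sqrt{3dr^2e^n\xi}\le\|c^*-\bar c\|_F+N^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
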